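\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[prop]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sA}{\mathsf{A}}\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}\newcommand{\sH}{\mathsf{H}}
\newcommand{\sK}{\mathsf{K}}\newcommand{\sO}{\mathsf{O}}
\newcommand{\sR}{\mathsf{R}}\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}\newcommand{\sV}{\mathsf{V}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

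\title{On the Uncomputability of State-Only Common Reconstruction over Channels with Action-Dependent States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a channel with action-dependent states, the message selects a sequence of actions, the actions generate the states, and the channel input is chosen after the states have been observed. Ahmadi and Simeone defined the capacity-distortion-cost function of this channel when the decoder also estimates the states and its estimate must be reproducible from the state sequence alone. They proposed a single-letter expression for it. We prove that the function is uncomputable: over systems with rational parameters and finite alphabets of unrestricted size, no algorithm approximates it within any fixed number of bits. This holds without costs in each of two classes. In the first, the distortion is Hamming, there is no second-phase input, and the output is a function of state and action. In the second, the distortion is zero-one valued and the output is a function of input and state. The proof uses the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick. When instead the action is a function of the state, which covers channels without actions, we derive a single-letter characterization. A binary example shows that it differs from the earlier expression.
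\end{abstract}

\section{Introduction}

Weissman \cite{Weissman} introduced channels whose states are shaped by the transmitter. Communication has two phases. An action sequence $A^n$, determined by the message $M$, first generates a state sequence $S^n$. The transmitter then observes the states and selects the channel input $X^n$. With non-causal state information, the capacity is given by an extension of the Gel'fand-Pinsker formula \cite{GP}.

Several later works ask the decoder for more than the message. In \cite{KOS} it recovers the channel input, and in \cite{CM} it estimates states that the encoder learns strictly causally. Ahmadi and Simeone \cite{AS} considered state estimation with non-causal state information under Steinberg's common reconstruction (CR) constraint \cite{Steinberg}. In their formulation \cite[Def.~1]{AS}, the decoder's estimate must agree, with high probability, with a function $\psi(S^n)$ of the states alone. We call this \emph{state-only} CR. It is the requirement that arises when the estimate is to be shared with a sensor that sees the states but is not told the message. Proposition~2 of \cite{AS} equates the resulting capacity-distortion-cost function with
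\begin{equation}
\max\ I(U;Y)-I(U;S|A),\label{eq:AS}
\end{equation}
where the maximum is subject to the cost constraint and to a distortion constraint on some function of $U$. The converse given there shows that (\ref{eq:AS}) is an upper bound. The coding scheme, however, reads the estimate off a codeword that depends on the message, which the definition does not permit. The function defined in \cite{AS} therefore remained to be determined.

In this paper, we show that no computable expression can take the place of (\ref{eq:AS}). Over finite systems with rational parameters, no algorithm approximates the function within any fixed number of bits, even in two restricted classes without costs (Proposition~\ref{prop:main}). The difficulty comes from actions that cannot be read from the states. When the action is a function of the state, we obtain a single-letter characterization (Proposition~\ref{prop:single}). For a binary example without actions it gives about $0.773$ bit, whereas (\ref{eq:AS}) gives one bit. Our results do not concern the variant in which $\psi$ may also use the message.

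Undecidability is known for channels with memory \cite{EPG} and for network coding \cite{Li}. Uncomputability has recently been proved for Gaussian networks \cite{Gauss}, and that paper also describes results of Peng for memoryless relay and interference channels. We start from the subgroup tests of \cite{BCLV,BCV}, which were applied to the quantum capacity in \cite{Quantum}. Our main task is to build a classical memoryless channel on which every near-optimal code, linear or not, yields permutations of the time indices that nearly pass a given test.

\section{Transmission of Data and State with State-Only Common Reconstruction}

This section contains the negative result. The model is fixed in Sec.~\ref{sub:model} and the result is stated in Sec.~\ref{sub:main}. Sec.~\ref{sub:perm} recalls the undecidable problem, Sec.~\ref{sub:test} encodes it in a channel, and Sec.~\ref{sub:proof} completes the proof. Logarithms are binary unless stated otherwise.

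\subsection{System Model\label{sub:model}}

A system consists of finite alphabets $\mathcal A,\mathcal S,\hat{\mathcal S},\mathcal X,\mathcal Y$, probability mass functions (pmfs) $p(s|a)$ and $p(y|x,s,a)$, a distortion metric $d:\mathcal S\times\hat{\mathcal S}\to[0,D_{max}]$ and a cost $\gamma:\mathcal A\times\mathcal X\to[0,\infty)$. Both channels are memoryless, and the message $M$ is uniform on $[1,\lceil 2^{nR}\rceil]$. The following definition is that of \cite{AS}.

\begin{defn}\label{def:code}
An $(n,R,D,\Gamma,\epsilon)$ code is given by maps $M\mapsto A^n$, $(M,S^n)\mapsto X^n$, $Y^n\mapsto(\hat M,\hat S^n)$ and $\psi:\mathcal S^n\to\hat{\mathcal S}^n$ such that
\begin{gather*}
\Pr[\hat M\ne M]\le\epsilon,\qquad \Pr[\hat S^n\ne\psi(S^n)]\le\epsilon,\\
\frac1n\sum_{i=1}^n\E[d(S_i,\hat S_i)]\le D+\epsilon,\qquad
\frac1n\sum_{i=1}^n\E[\gamma(A_i,X_i)]\le\Gamma+\epsilon.
\end{gather*}
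A rate $R\ge0$ is achievable at $(D,\Gamma)$ if such codes exist for every $\epsilon>0$ and all large $n$. The supremum of the achievable rates is $C(D,\Gamma)$, written $C(D)$ when the cost is identically zero.
\end{defn}

\subsection{Capacity-Distortion Function\label{sub:main}}

An \emph{instance} is a system with rational pmfs and zero cost, together with a rational $D$ at which rate zero is achievable. The alphabets are part of the instance.

\begin{prop}\label{prop:main}
Fix $\Delta>0$ and one of the following classes of instances:
\begin{itemize}
\item[(a)] $|\mathcal X|=1$, the output is a deterministic function of $(S,A)$, the distortion is Hamming on $\hat{\mathcal S}=\mathcal S$, and $D=1/2$;
\item[(b)] the output is a deterministic function of $(X,S)$, and $d$ takes values in $\{0,1\}$.
\end{itemize}
No algorithm lists, for every instance in the class, rational upper bounds on $C(D)$ whose infimum is at most $C(D)+\Delta$. In particular, no algorithm approximates $C(D)$ within $\Delta$ bits on the class.
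\end{prop}

\begin{rem}
Consider a formula that maximizes a continuous computable function, such as a minimum of combinations of entropies, over pmfs subject to finitely many non-strict inequalities between such functions. Assume that the functions and the alphabet sizes can be computed from the instance. Searching finer and finer grids, with objective and constraints relaxed by the discretization error, gives upper bounds that converge to the maximum by compactness. Hence no such formula, single-letter or finite-letter, stays within a bounded gap of $C(D)$ on either class.
\end{rem}

\subsection{Permutation Systems\label{sub:perm}}

\begin{defn}
A \emph{permutation system} $\Pi$ consists of a finite set $\mathcal W$ with a distinguished element $e$, a set $\mathcal T\subseteq\mathcal W^3$ that contains every triple $(w,e,w)$, and a nonempty family $\mathcal F$ of subsets of $\mathcal W$. An \emph{assignment} is a family $(\pi_w)_{w\in\mathcal W}$ of permutations of some $[1,n]$, with $\pi_e$ the identity. A point $i$ is \emph{satisfied} if
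\begin{equation}
\pi_{w''}(i)=\pi_{w'}(\pi_w(i))\ \text{ for all }(w,w',w'')\in\mathcal T,
\quad\text{and}\quad\{w:\pi_w(i)=i\}\in\mathcal F.\label{eq:sat}
\end{equation}
An assignment is \emph{perfect} if all points are satisfied. The infimum, over all assignments, of the fraction of unsatisfied points is denoted by $\nu(\Pi)$.
\end{defn}

A subgroup test is a pmf on finitely many challenges. A challenge is a finite set of words in a finitely generated free group, with a list of accepted subsets. Given an action of the group on a finite set, a uniformly chosen point passes the challenge if the words that fix it form an accepted subset. By \cite[Theorems~7.3 and~7.4]{BCLV} and \cite[Theorem~1.1]{BCV}, one can compute from any Turing machine a subgroup test with the following property (see also \cite[Prop.~2]{Quantum}). If the machine halts, some finite action passes with probability one. If it does not, the passing probability is bounded away from one over all finite actions. We use this theorem in the following form.

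\begin{prop}[\cite{BCLV,BCV}]\label{prop:BCLV}
From a Turing machine one can compute a permutation system $\Pi$ that has a perfect assignment if the machine halts, and has $\nu(\Pi)>0$ otherwise.
\end{prop}

\begin{IEEEproof}
Let $\mathcal W$ be a ball of positive radius in the free group that contains all words of the test. Let $\mathcal T$ consist of the triples with $w''=w'w$. Let $\mathcal F$ consist of the subsets that pass every challenge of positive probability, together with the empty set, which never occurs in (\ref{eq:sat}). An action that passes with probability one is a perfect assignment. Conversely, given an assignment with $\eta n$ unsatisfied points, extend its values on the generators to an action. By induction on the length $|w|$, the action of $w$ differs from $\pi_w$ on at most $2|w|\eta n$ points. The action thus passes with probability $1-O(\eta)$.
\end{IEEEproof}

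\subsection{A Test Channel\label{sub:test}}

We now build, from $\Pi$, the channel through which $\psi$ will observe the actions. The idea is as follows. Each channel use offers boxes, whose contents are masked by a random hash of a long key. Occasionally the observer is shown a hint and asked for a short tag. It can answer if the hint is a copy of the key of a box, at any time index, that holds the tag. One further question keeps the encoder from writing the tag into the hint. The matching of hints to keys then defines permutations, and overlaps among the keys and hints impose (\ref{eq:sat}).

\emph{Columns and locks.} There is a \emph{column} $(w,\kappa)$ for each $w\in\mathcal W$ and $\kappa\in\{0,1,2\}$. The columns $(e,\kappa)$ are \emph{data columns}. For $w\ne e$, $(w,\kappa)$ is a \emph{copy column} with \emph{source} $(e,\kappa)$. A data column is its own source. A \emph{label} is a triple $\Lambda=(F,\chi,\chi')$, where $F\in\mathcal F$ and $\chi,\chi':\mathcal W\to\{0,1,2\}$ satisfy $\chi(w)\ne\chi'(w)$ for all $w\notin F$. A \emph{lock} has two lists of columns, a key and a hint, which may depend on the label. The locks are those of Table~\ref{tab:locks}.

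\begin{table}[h!]
\centering
\caption{The locks, before the nonce columns are added}\label{tab:locks}
\begin{tabular}{llll}
\hline
Type & Index & Key & Hint\\\hline
copy (two of each) & $w\ne e$, $\kappa$ & $(e,\kappa)$ & $(w,\kappa)$\\
product & $(w,w',w'')\in\mathcal T$ & $(e,0),(w',1),(w',2)$ & $(w,0),(w'',1),(w'',2)$\\
fixed-point & $w$ & $(e,0),(e,1)$ & $(w,0),(e,1)$ if $w\in F$\\
 & & & $(w,0),(w,1)$ if $w\notin F$\\
color & $w$ & $(e,\chi(w))$ & $(w,\chi'(w))$\\\hline
\end{tabular}
\end{table}

Number the locks $g=1,\dots,G$, with the copy locks first. Prepend to the key of lock $g$ a list of $4g$ new data columns, its \emph{nonces}. Prepend to its hint $4g$ new copy columns with these nonces as sources. Both lists then have the same length $z_g\le4g+3$. Let $m$ be the total number of copy columns, and $m_c$ the number with source $c$.

\emph{Input.} Fix an integer $k\ge m+G+3$, and set $q=2^{k^3}$ and $\theta=k^{-4}$. An input symbol $\sA$ consists of a \emph{register} $\sR_c\in\F_q^{k^2}$ for each column $c$, a \emph{tag} $\sT_g\in\F_q$ and a \emph{content} $\sW_g\in\F_q$ for each lock $g$, and a label $\Lambda$. Let $\sK_g$ and $\sH_g$ be the concatenations of the registers listed in the key and in the hint of lock $g$. Let $\sV\in\F_q^v$ be the concatenation of the data registers. The \emph{payload} is $\Sigma=(\sV,\sT_1,\dots,\sT_G)$, which has $\ell=(v+G)k^3$ bits.

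\emph{Questions.} Question $g\in[1,G]$ has hint $\sH_g$ and answer $t_g(\Sigma)=(\sT_g,0,\dots,0)\in\F_q^m$. The answer $t_0(\Sigma)\in\F_q^m$ to question $0$ consists of the first $m_c$ symbols of each data register $\sR_c$. Its hint $\sH_0$ is the rest of $\sV$.

\emph{Output.} The noise $N=(\alpha,\beta,J)$ has independent components. The vectors $\alpha_c$, one for each copy column, and $\beta_g$, one for each lock, are uniform over $\F_q$. They define the \emph{checks} and the \emph{boxes}
\begin{equation}
\sC_c=\alpha_c\cdot\sR_c,\qquad \sB_g=\sW_g+\beta_g\cdot\sK_g.\label{eq:box}
\end{equation}
The flag $J$ takes each value in $[0,G]$ with probability $\theta$, the value $\circ$ with probability $1/k-\theta$, and the value $*$ otherwise. The output $\sO$ always contains $N$ and the checks. It contains the boxes unless $J\in\{0,\circ\}$, in which case the channel use is called \emph{erased}. If $J\in[0,G]$, it also contains $\sH_J$. The channel is memoryless, and a last subscript $i$ will denote time.

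\begin{prop}\label{prop:complete}
Suppose that $\Pi$ has a perfect assignment on $[1,n]$. Then every payload sequence $\Sigma^n$ can be completed to an input $\sA^n$ so that a fixed solver, observing $\sO^n$, has the following property. Given $J_i=j\in[0,G]$, it either returns $t_j(\Sigma_i)$ or abstains, and it abstains with probability at most $1/k$.
\end{prop}

\begin{IEEEproof}
Let $F_i=\{w:\pi_w(i)=i\}$. For each $w$, color the cycles of $\pi_w$ with colors $\chi_i(w)\in\{0,1,2\}$ so that $i$ and $\pi_w(i)$ get different colors unless they coincide. Put $\chi'_i(w)=\chi_{\pi_w(i)}(w)$. These are valid labels.

Set $\sR_{(w,\kappa),i}=\sR_{(e,\kappa),\pi_w(i)}$. For lock $g$, let $\tau_g=\pi_w$, with $w$ as in Table~\ref{tab:locks}. Copy its nonces at time $\tau_g(i)$ into its hint at time $i$, and set $\sW_{g,\tau_g(i)}=\sT_{g,i}$. Each row of the table then gives $\sH_{g,i}=\sK_{g,\tau_g(i)}$, so that
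\[
\sT_{g,i}=\sB_{g,\tau_g(i)}-\beta_{g,\tau_g(i)}\cdot\sH_{g,i}.
\]
This answers question $g$ unless time $\tau_g(i)$ is erased, which has probability at most $1/k$.

Each data register $\sR_{c,i}$ has been copied $m_c$ times, so the checks give $m_c$ uniformly random linear equations in it. A uniform square matrix over $\F_q$ is singular with probability at most $2/q$. Question $0$ is therefore answered except with probability $2m/q\le1/k$.
\end{IEEEproof}

The next proposition is the converse, and it is the main technical step. Its proof is in Appendix~A.

\begin{prop}\label{prop:sound}
For every $\Pi$ and $c_1>0$ there is a constant $c_2$ such that the following holds for all $n$ and all $k\ge m+G+3$. Let $(\sA^n,Z)$ be finite-valued and independent of $N^n$, and let $\hat t_1,\dots,\hat t_n$ be functions of $(\sO^n,Z)$. If
\begin{equation}
H(\Sigma^n|Z)\ge n(\ell-2k)\quad\text{and}\quad
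\frac1n\sum_{i=1}^n\sum_{j=0}^G\Pr[\hat t_i\ne t_j(\Sigma_i)\mid J_i=j]\le\frac{c_1}{k},\label{eq:hyp}
\end{equation}
then $\nu(\Pi)\le c_2/k$.
\end{prop}

\subsection{Proof of Proposition \ref{prop:main}\label{sub:proof}}

For each class, we compute from $(\Pi,k)$ an instance and an integer $R^*$ such that
\begin{itemize}
\item[(i)] if $\Pi$ has a perfect assignment, then $C(D)\ge R^*$;
\item[(ii)] if $C(D)>R^*-k$, then (\ref{eq:hyp}) can be met with $c_1$ depending only on $\Pi$.
\end{itemize}
This suffices. Given a Turing machine, take $\Pi$ from Proposition~\ref{prop:BCLV}. Run the supposed algorithm on the instances for all $k$ in parallel, and stop when it lists a bound below the corresponding $R^*$. If the machine halts, this never happens, by (i). If it does not halt, (ii) and Proposition~\ref{prop:sound} give $C(D)\le R^*-k$ for all large $k$, so the procedure stops. The non-halting machines would thus be recursively enumerable, a contradiction.

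In proving (i), we concatenate blocks from Proposition~\ref{prop:complete}, and let the solver abstain on the bounded number of leftover times. In proving (ii), we take a code of rate at least $R^*-k$, with $\epsilon$ as small and $n$ as large as needed. Fano's inequality then gives
\begin{equation}
I(M;Y^n)\ge n(R^*-k-1).\label{eq:fano}
\end{equation}
We write $\psi_i$ for the $i$th symbol of $\psi(S^n)$.

\subsubsection{Class (a)}
The action is $\sA$ and the state is $S=(\sO,\xi,P)$, where $\xi$ and $P$ are drawn independently of everything else. The \emph{candidate} $\xi$ equals a special symbol $\top$ with probability $p_0$, and is otherwise uniform on $\F_q^m$. With $\mu=(1-p_0)\theta q^{-m}$, the rational $p_0$ is defined by
\begin{equation}
p_0+(G+1)(1-1/k)\mu=1/2.\label{eq:p0}
\end{equation}
The word $P$ is uniform on $\{0,1\}^\lambda$, where $\lambda=\lceil\log(k/\mu)\rceil$. A \emph{hit} occurs if $\xi=\top$, or if $J\in[0,G]$ and $\xi=t_J(\Sigma)$. The output $Y$ consists of $(\Sigma,N,\xi)$ and, on a hit, of $P$. We set $R^*=\ell$.

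For (i), let the message be $\Sigma^n$. Let $\psi_i=S_i$ if $\xi_i=\top$ or the solver returns $\xi_i$, and let $\psi_i$ be a fixed symbol otherwise. The decoder learns the message and $N^n$, and hence $\sO^n$. Since the solver never errs, the decoder has $P_i$ whenever it is needed, and it reproduces $\psi$ exactly. The distortion is at most $1/2$ by (\ref{eq:p0}). With a constant action all answers are known in advance, so rate zero is achievable for every $\Pi$.

For (ii), take $\epsilon\le\mu/k$ and $Z=(\xi^n,P^n)$. The output is a function of $\Sigma^n$ and of $(N^n,Z)$, which is independent of $M$. Hence (\ref{eq:fano}) gives $H(\Sigma^n|Z)=H(\Sigma^n)\ge n(\ell-k-1)$. Given that there is no hit at time $i$, the word $P_i$ is uniform and independent of $Y^n$. By the CR constraint,
\begin{equation}
\Pr[\psi_i=S_i,\ \text{no hit at }i]\le2^{-\lambda}+\epsilon\le2\mu/k.\label{eq:nohit}
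\end{equation}
Let $\mathcal L_i$ be the set of $z\in\F_q^m$ for which $\psi_i=S_i$ holds after $\xi_i$ is replaced by $z$ in the state sequence. This list is a function of $(\sO^n,Z)$ that does not involve $\xi_i$. Conditionally on $J_i=j$, let $a_{j,i}$ be the probability that it contains $t_j(\Sigma_i)$, and $b_{j,i}$ the expected number of its other elements. The left side of (\ref{eq:nohit}) is at least $\mu\sum_jb_{j,i}$, so $\sum_jb_{j,i}\le2/k$. The distortion and CR constraints give
\[
\frac12-2\epsilon\le\frac1n\sum_i\Pr[\psi_i=S_i]\le p_0+\frac\mu n\sum_{i,j}a_{j,i}+\frac{2\mu}k.
\]
By (\ref{eq:p0}), $\frac1n\sum_{i,j}(1-a_{j,i})\le(G+5)/k$. Let $\hat t_i$ be the first element of $\mathcal L_i$, or zero if the list is empty. Its conditional error probability is at most $1-a_{j,i}+b_{j,i}$, so (\ref{eq:hyp}) holds with $c_1=G+7$.

\subsubsection{Class (b)}
Let $\mathcal X$ be the payload alphabet, and put $t_{G+1}(x)=x$ and $\lambda=k^6\ell$. The action consists of $\sA$ and of words $L=(L_0,\dots,L_{G+1})$ of $\lambda$ bits each. The state is $(\sO,\Theta)$, where the table $\Theta$ has a $\lambda$-bit entry $\Theta(j,z)$ for each $j\in[0,G+1]$ and each $z$ in the codomain of $t_j$. It is obtained from an independent uniform table $\tilde\Theta$ by overwriting entry $(j,t_j(\Sigma))$ with $L_j$, for every $j$. The output is
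\[
Y=\bigl(X,\ N,\ (\Theta(j,t_j(X)))_{j\in[0,G+1]}\bigr).
\]
A reconstruction symbol is a pair $(z,\omega)\in\F_q^m\times\{0,1\}^\lambda$. The distortion is one if $J\in[0,G]$ and $\omega\ne\Theta(J,z)$, and zero otherwise. We set $D=(G+1)\theta/k$ and $R^*=\ell+(G+2)\lambda$.

For (i), let the message be $(\Sigma^n,L^n)$ and send $X^n=\Sigma^n$. Let $\psi_i=(z,\Theta_i(J_i,z))$ when the solver returns $z$, and a fixed symbol otherwise. The decoder learns the message and $N^n$. It reproduces $\psi$, because the selected entry is $L_{J_i,i}$. The distortion is at most $D$. As before, rate zero is achievable for every $\Pi$.

For (ii), let $\cI=\{i:X_i\ne\Sigma_i\}$. The pair $(N^n,\tilde\Theta^n)$ is independent of $M$. Given this pair, $Y^n$ is determined by $X^n$, the indicators of the events $t_j(X_i)=t_j(\Sigma_i)$, and the words $L_{j,i}$ for which these events hold. For $i\in\cI$, the event with $j=G+1$ fails. Thus $I(M;Y^n)\le nR^*+(G+2)n-\lambda\E|\cI|$, and (\ref{eq:fano}) yields
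\begin{equation}
\lambda\E|\cI|\le2kn,\qquad H(X^n|\Sigma^n)\le n+\ell\,\E|\cI|\le2n.\label{eq:dev}
\end{equation}
Given the same pair, $Y^n$ is also determined by $(X^n,\Sigma^n,L^n)$, so $H(\Sigma^n,L^n)\ge n(R^*-k-3)$. Since the entries that are not overwritten are uniform, $I(\Sigma^n,L^n;\Theta^n)\le(G+2)\lambda n$. Moreover, $L^n$ is a function of $(\Sigma^n,\Theta^n)$. With $Z=\Theta^n$ we obtain
\[
H(\Sigma^n|Z)=H(\Sigma^n,L^n|\Theta^n)\ge n(\ell-k-3).
\]

Let $\cI'$ be the set of times with $J_i\in[0,G]$ at which the decoder's pair $(z,\omega)$ has zero distortion although $z\ne t_{J_i}(\Sigma_i)$. Given $(M,N^n)$, the entries that are not overwritten are independent and uniform, and $(Y^n,\cI')$ determines $|\cI'|$ of them. Therefore
\[
\lambda\E|\cI'|\le n+H(Y^n|M,N^n)\le n+H(X^n|\Sigma^n)+(G+2)\lambda\E|\cI|\le(2G+5)kn,
\]
by (\ref{eq:dev}), and so $\E|\cI'|\le(2G+5)\theta n/k$. Let $\hat t_i$ be the first component of $\psi_i$. A wrong answer at time $i$ implies that the CR constraint fails, or that the distortion at time $i$ is one, or that $i\in\cI'$. The average in (\ref{eq:hyp}) is thus at most $(D+2\epsilon)/\theta+(2G+5)/k$. With $\epsilon\le\theta/k$, we may take $c_1=3G+8$. \hfill$\blacksquare$

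\section{States That Reveal the Action}

The construction above needs actions that are partly hidden from $\psi$. In this section, we assume instead that $A$ is a function of $S$, that is, that the pmfs $p(\cdot|a)$ have disjoint supports. Channels without actions are the case $|\mathcal A|=1$. The trade-off is characterized in Sec.~\ref{sub:single} and evaluated for an example in Sec.~\ref{sub:example}.

\subsection{Capacity-Distortion-Cost Function\label{sub:single}}

For a joint pmf $p(a)p(s|a)p(v,u,x|s)p(y|x,s,a)$, define
\[
I_1=I(U,V;Y|A)-I(U,V;S|A),\qquad I_2=I(U;Y|V,A)-I(U;S|V,A).
\]

\begin{prop}\label{prop:single}
If the action is a function of the state, then
\begin{equation}
C(D,\Gamma)=\max\ \min\{I(A;Y)+I_1,\ H(A)+I_2\},\label{eq:single}
\end{equation}
where the maximum is over the pmfs above and the maps $\phi:\mathcal V\to\hat{\mathcal S}$ such that
\begin{equation}
I_1\ge0,\quad I_2\ge0,\quad \E[d(S,\phi(V))]\le D,\quad \E[\gamma(A,X)]\le\Gamma.\label{eq:constr}
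\end{equation}
It suffices to take $|\mathcal V|\le|\mathcal S||\mathcal X|+2$ and $|\mathcal U|\le|\mathcal S||\mathcal X|$. If (\ref{eq:constr}) cannot be met, no rate is achievable.
\end{prop}

The converse is proved in Appendix~B. For achievability, suppose first that $p(y|x,s,a)$ depends on $x$ for some $(a,s)$ with $p(s|a)>0$. With the action held at $a$, the second phase then has positive capacity. By appending $O(\eta n)$ channel uses, we can send $\eta n$ additional bits that depend on $(M,S^n)$. This changes rate, distortion and cost by $O(\eta)$.

Split the message into $(m_1,m_2)$, with rates $R_1$ and $R_2$, where $R_1<H(A)$ or $R_1=0$. Generate a random superposition codebook with layers $a^n(m_1)$, $v^n(m_1,l)$ and $u^n(m_1,l,m_2,l')$. The indices $l$ and $l'$ have rates $I(V;S|A)+\eta/4$ and $I(U;S|V,A)+\eta/4$. The action sequence is $a^n(m_1)$. The map $\psi$ reads it from $S^n$, and thereby identifies $m_1$ with high probability. It then selects the first $l$ for which $v^n(m_1,l)$ is jointly typical with $S^n$, and applies $\phi$ to this codeword. The encoder finds $l$ in the same way, selects a jointly typical $l'$, and draws $X^n$ from $p(x|u,v,s)$. Its additional bits are a random hash of $(m_1,l,m_2)$. The decoder looks for a triple $(m_1,l,m_2)$ with the right hash whose codewords, for some $l'$, are jointly typical with $Y^n$.

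Classify the wrong triples by their first wrong component. By the covering and packing lemmas \cite{EGK}, the error probability vanishes if
\[
R_1+R_2\le I(A;Y)+I_1,\qquad R_2\le I_1,\qquad R_2\le I_2,
\]
the hash providing the needed slack. The second case requires a comment, since $l$ depends on the codebook. If $\tilde l$ is not selected, deleting it from the codebook leaves $Y^n$ unchanged. We may therefore test $\tilde l$ against the output obtained after its deletion, which is independent of its codewords given $a^n(m_1)$. Since $I(A;Y)\le H(A)$, the supremum of $R_1+R_2$ is the minimum in (\ref{eq:single}). Joint typicality gives the distortion and cost constraints, and all random choices can then be fixed.

Suppose now that $X$ never affects $Y$. Then $I_1=-I(U,V;S|Y,A)$, so $I_1=0$, and $p(v|a,s)=p(v|a,y)$ whenever $p(a,s,y)>0$. The conditional pmf $\Phi$ of $V$ given $(A,S)$ is thus a function of $S$ and also a function of $(A,Y)$. Since $V-\Phi-S$ is a Markov chain, some function of $\Phi$ has distortion at most $D$. An ordinary code for $p(y|a)$, with the cheapest input for each action, approaches the rate $I(A;Y)$. Both $\psi$ and the decoder can then evaluate this function symbol by symbol.

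\begin{rem}
The inequality $I_1\ge0$ is the counterpart of the two-stage coding condition of \cite{KOS}. The term $H(A)+I_2$ is what hiding the message from $\psi$ costs. For an arbitrary system, appending $A$ to the state turns (\ref{eq:single}) into an upper bound that is at least as tight as (\ref{eq:AS}).
\end{rem}

\subsection{A Binary Example\label{sub:example}}

Take no actions and no cost. Let $S=(S_{(0)},S_{(1)})$ be two fair independent bits, let $X\in\{0,1\}$, and let $Y=(X,S_{(X)})$. A reconstruction is a pair $(j,b)$, and the distortion is zero if $b=S_{(j)}$ and one otherwise. At $D=0$, the choice $U=Y$ with $X$ uniform and independent of $S$ gives one bit in (\ref{eq:AS}). In contrast, with $h$ the binary entropy function,
\begin{equation}
C(0)=\max_{0\le p\le1}\min\{1-p,\ h(p)\}\approx0.773.\label{eq:ex}
\end{equation}
To see this, write $\phi(V)=(J,S_{(J)})$ and $p=\Pr[X\ne J]$. Then $I_2\le H(Y|S,V)\le h(p)$. Moreover,
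\[
I_1\le H(Y)-I(U,V,Y;S)\le H(S|V,Y)\le1-p,
\]
since $H(Y)\le H(S)$ and since $(V,Y)$ reveals both bits when $X\ne J$. Both bounds are attained by $V=(J,S_{(J)})$ and $U=Y$, with $S$, $J\sim\mathrm{Ber}(1/2)$ and $X\oplus J\sim\mathrm{Ber}(p)$ independent.

\section*{Concluding Remarks}

Under state-only CR, the trade-off among rate, distortion and cost has a single-letter form when the state determines the action. In general, it cannot be approximated by an algorithm within any fixed number of bits. The negative result concerns a family of systems with growing alphabets. We have not shown that a single system has an uncomputable value of $C(D)$, nor have we excluded approximation within a constant factor.

\appendices

\section*{Appendix A: Proof of Proposition \ref{prop:sound}}

In this appendix, entropies are in base $q$, so that one bit equals $k^{-3}$ units. Constants in $O(\cdot)$ depend only on $\Pi$ and $c_1$. We write $x\lesssim y$ for $x\le y+O(n/k)$, and $x\approx y$ if also $y\lesssim x$. A symbol without a time index stands for the whole block, and a set in a subscript selects components.

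Let $\Omega=(Z,N^n)$, let $\cE$ be the set of erased times, and let $\bar\cE$ be its complement. Let $\sU$ consist of the checks and of the hints that appear in $\sO^n$. These hints have expected total length $O(\theta k^2n)=O(n/k^2)$, so $H(\sU|\Omega)=O(n)$. By (\ref{eq:hyp}), the entropy of the payload given $\Omega$ falls short of its length by at most $2n/k^2$. The same is then true of any part of the payload selected by $\Omega$, relative to its expected length.

Let $\hat t_{j,i}$ be the value of $\hat t_i$ when $J_i$ is replaced by $j$ and all inputs and other noise variables are kept. Let $E_{j,i}$ be the indicator of $\hat t_{j,i}\ne t_j(\Sigma_i)$. It is independent of $J_i$, and $\sum_{i,j}\E[E_{j,i}]\le c_1n/k$.

\subsection*{Step 1: The checks are nearly a function of the data}

We first show that the visible boxes say little about $\sV_\cE$. Write $\sB_{g,i}=\beta'_{g,i}\cdot\sR'_{g,i}+\sB'_{g,i}$, where $\sR'_{g,i}$ is the first nonce register of the key and $\beta'_{g,i}$ is its coefficient vector. Then
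\[
H(\sB_{\bar\cE}|\sU,\sV_\cE,\Omega)\ge h_0:=H\bigl((\beta'\cdot\sR')_{\bar\cE}\,\big|\,\sU,\sV_\cE,\sB',\Omega\bigr).
\]
The variables $\sU$, $\sV_\cE$ and $\sB'$ do not involve $\beta'$. Take $k^2$ independent copies of the array $\beta'$. Each gives inner products with conditional entropy $h_0$. Together they determine any given $\sR'_{g,i}$, except with probability at most $2/q$. Hence
\[
k^2h_0+2k^2Gn/q\ge H(\sR'_{\bar\cE}|\sU,\sV_\cE,\sB',\Omega)\ge k^2G(1-1/k)n-O(n),
\]
because $\sR'_{\bar\cE}$ and $\sV_\cE$ are disjoint parts of the payload and $H(\sU,\sB'|\Omega)=O(n)$. Since $H(\sB_{\bar\cE}|\Omega)\le G(1-1/k)n$, it follows that
\begin{equation}
I(\sV_\cE;\sB_{\bar\cE}|\sU,\Omega)=O(n/k^2).\label{eq:opaque}
\end{equation}

For $i\in\cE$, the guess $\hat t_{0,i}$ is a function of $(\Omega,\sU,\sB_{\bar\cE},\sH_{0,i})$. Given $(\Omega,\sU,\sB_{\bar\cE})$, we can thus describe $\sV_\cE$ by the hints $\sH_{0,i}$, the bits $E_{0,i}$, and the correct answers at the times $i\in\cE$ with $E_{0,i}=1$. The expected number of these times is $O(n/k^2)$. Therefore
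\begin{equation}
H(\sV_\cE|\sU,\sB_{\bar\cE},\Omega)\le(v-m)n/k+O(n/k^2).\label{eq:q0}
\end{equation}
We can now write
\begin{align*}
mn/k&\overset{(a)}{\le}I(\sV_\cE;\sU,\sB_{\bar\cE}|\Omega)+O(n/k^2)\\
&\overset{(b)}{\le}I(\sV_\cE;\sC|\Omega)+O(n/k^2)
\ \overset{(c)}{\le}\ I(\sV;\sC|\Omega)/k+O(n/k^2).
\end{align*}
Here ($a$) uses (\ref{eq:q0}) and $H(\sV_\cE|\Omega)\ge vn/k-2n/k^2$, and ($b$) uses (\ref{eq:opaque}) and the length of the hints in $\sU$. For ($c$), note that $\cE$ contains each time with probability $1/k$ and is independent of $(\sV,\sC,Z,\alpha,\beta)$. The chain rule, as in Shearer's inequality, gives $H(\sV_\cE|\sC,\Omega)\ge H(\sV|\sC,\Omega)/k$. On the other hand, $H(\sV_\cE|\Omega)\le vn/k\le H(\sV|\Omega)/k+O(n/k^2)$.

As $H(\sC|\Omega)\le mn$, we conclude that $H(\sC|\sV,\Omega)=O(n/k)$, and hence
\begin{equation}
H(\sU|\sV,\Omega)=O(n/k).\label{eq:UV}
\end{equation}

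\subsection*{Step 2: Passing to a single outcome}

The permutations may depend on the outcome, so we pass from entropies to information densities. For a tuple $Q$ of random variables, let $r(Q)=-\log_qp(Q|\Omega)$, evaluated at the actual outcome, and let $r(Q|Q')=r(Q,Q')-r(Q')$. These quantities are nonnegative and obey the chain rule exactly. Moreover, $r(Q|Q')=0$ if $Q$ is a function of $(Q',\Omega)$.

Let $\Xi$ collect all labels and all bits $E_{j,i}$, so that it takes $2^{O(n)}$ values. We consider tuples formed from $\sU$, $\Xi$, and the individual registers, tags, contents, keys, hints, checks and boxes, including the erased boxes. There are $2^{O(n)}$ such tuples. We claim that some outcome satisfies the following, simultaneously for all tuples:
\begin{itemize}
\item[(P1)] $r(Q|Q',Q'')\lesssim r(Q|Q')$.
\item[(P2)] $r(Q|Q')\lesssim\|Q\|$, where $\|Q\|$ is the base-$q$ logarithm of the size of the alphabet of $Q$.
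\item[(P3)] $r(Q)\approx\|Q\|$ if $Q$ consists of distinct data registers and tags.
\item[(P4)] $r(\sU)=O(n)$, $\ r(\sU|\sV)\approx0$, and $\sum_{i,j}E_{j,i}\approx0$.
\item[(P5)] If $Q$ contains neither $\Xi$ nor a box, then
$r(\sB|Q)\gtrsim\min_{\cB}\,[r(\sK_\cB|Q)+|\bar\cB|]$,
where $\cB\subseteq[1,G]\times[1,n]$ and $\bar\cB$ is its complement. Likewise,
$r(\sC|\sV)\gtrsim\min_{\cP}\,[r(\sR_\cP|\sV)+|\bar\cP|]$,
where $\cP$ is a subset of the $mn$ copy registers.
\end{itemize}

For (P1) and (P2), the variables $q^{r(Q|Q',Q'')-r(Q|Q')}$ and $q^{r(Q|Q')-\|Q\|}$ have mean at most one. Apply Markov's inequality with threshold $2^{cn}=q^{cn/k^3}$, followed by a union bound. For a large constant $c$, the total failure probability is below $1/10$.

Property (P5) is the collision estimate familiar from distributed random binning (cf.\ \cite{YAG}). Fix everything except $\beta$. The quantity $q^{-r(\sB|Q)}$ is the probability that a second input, drawn from the conditional law of $\sA^n$ given $(Q,\Omega)$, produces the same boxes. This law does not depend on $\beta$. If the keys of the two inputs agree exactly on $\cB$, then by (\ref{eq:box}) the boxes agree with probability at most $q^{-|\bar\cB|}$ over $\beta$. Hence
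\[
\E_\beta\bigl[q^{-r(\sB|Q)}\bigr]\le\sum_\cB q^{-r(\sK_\cB|Q)-|\bar\cB|}.
\]
The sum has $2^{Gn}$ terms, so Markov's inequality and a union bound apply as before. The checks are treated in the same way, with $\alpha$ in place of $\beta$.

Property (P4) follows from Markov's inequality, using (\ref{eq:UV}). For (P3), the variable $\|\Sigma\|-r(\Sigma)$ has mean at most $2n/k^2$, and it is below $-x$ with probability at most $q^{-x}$. Its positive part thus has mean $O(n/k^2)$, and $r(\Sigma)\gtrsim\|\Sigma\|$ with probability at least $9/10$. Then $r(Q)=r(\Sigma)-r(\Sigma|Q)\gtrsim\|Q\|$, by (P2) applied to the rest of the payload. The failure probabilities can be made to sum to less than one, which proves the claim.

Fix such an outcome from now on. Since $r(\sC|\sV)\le r(\sU|\sV)\approx0$, (P5) gives a set $\cP$ of copy registers with $r(\sR_\cP|\sV)\approx0$ and $|\bar\cP|\approx0$. Call a time $i$ \emph{good} if all its copy registers are in $\cP$ and all $E_{j,i}$ vanish. All but $O(n/k)$ times are good. The hints at good times are functions of $(\sV,\sR_\cP,\Xi)$, and $\|\Xi\|\approx0$. Hence
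\begin{equation}
r(\sH',\sU|\sV)\approx0\quad\text{for every tuple $\sH'$ of hints at good times.}\label{eq:good}
\end{equation}

\subsection*{Step 3: The boxes opened by a set of hints}

Fix a lock $g$ and a set $\cI\subseteq[1,n]$. Let $\sH'$ and $\sT'$ be the hints and tags of lock $g$ at the good times in $\cI$. Put $Q=(\sH',\sU,\sT,\sW)$, and let $\cB=\cB(g,\cI)$ attain the first minimum in (P5). We regard $\cB$ as the set of boxes opened by these hints.

Comparison with the empty set shows that $r(\sK_\cB|Q)\le Gn$. Since $r(\sU,\sT,\sW|\sH')=O(n)$, the chain rule and (P1) give
\begin{equation}
r(\sK_{\cB(g,\cI)}\,|\,\sH_{g,\cI})=O(n).\label{eq:open}
\end{equation}
This is small compared with the length of the keys, since a register has $k^2$ symbols.

Next we show that the other boxes are not needed to find $\sT'$. Given $\Omega$, the boxes $\sB_\cB$ are a function of $(\sW,\sK_\cB)$, so $r(\sB_\cB|Q)\le r(\sK_\cB|Q)$. By (P5), $r(\sB_{\bar\cB}|Q,\sB_\cB)\gtrsim|\bar\cB|$. With $Q_0=(\sH',\sU,\sB_\cB)$, the chain rule reads
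\[
r(\sT'|Q_0)=r(\sT'|Q_0,\sB_{\bar\cB})+r(\sB_{\bar\cB}|Q_0)-r(\sB_{\bar\cB}|Q_0,\sT').
\]
The second term on the right is $\lesssim|\bar\cB|$ by (P2), and the subtracted term is $\gtrsim|\bar\cB|$ by (P1). As for the first, $\hat t_{g,i}$ is a function of $(\Omega,\sU,\sB,\sH_{g,i})$, and the value of $\Xi$ records that this guess is correct at good times. Thus $r(\sT'|Q_0,\sB_{\bar\cB},\Xi)=0$, and the first term is $\lesssim\|\Xi\|\approx0$. So $r(\sT'|Q_0)\approx0$, and (\ref{eq:good}) gives $r(\sT'|\sV,\sB_\cB)\approx0$.

Now take at most $G+2$ pairs $(g_l,\cI_l)$. Let $\sT''$ be the union of the corresponding tuples of tags, and $\cB''$ the union of the opened sets. Then $r(\sT''|\sV,\sB_{\cB''})\approx0$, so (P3) and (P2) give $\|\sT''\|\approx r(\sT''|\sV)\lesssim|\cB''|$. That is,
\begin{equation}
\Bigl|\bigcup_l\,\{g_l\}\times\cI_l\Bigr|\lesssim\Bigl|\bigcup_l\cB(g_l,\cI_l)\Bigr|.\label{eq:hall}
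\end{equation}

\subsection*{Step 4: From sets to permutations}

Relations (\ref{eq:open}) and (\ref{eq:hall}) are informative only for large sets of times. The following lemma recovers a map on single times. It rests on the linearity test of \cite{BLR}, in the form proved in \cite{BCHKS}: if $f:\F_2^n\to\F_2$ violates $f(x)+f(y)=f(x+y)$ with probability $\eta$ for independent uniform $x,y$, then $f$ differs from some linear function on at most a fraction $\eta$ of the inputs.

\begin{lem}\label{lem:stable}
Let $\Phi$ map subsets of $[1,n]$ to subsets of $[1,n]$. Suppose that $|\Phi(\cI_1)\cup\Phi(\cI_2)\cup\Phi(\cI_3)|\approx|\cI_1\cup\cI_2\cup\cI_3|$ for all $\cI_1,\cI_2,\cI_3$. Then there is a permutation $\tau$ such that $|\Phi(\cI)\triangle\tau(\cI)|\approx0$ for all $\cI$.
\end{lem}

\begin{IEEEproof}
The three sets need not be distinct. By inclusion-exclusion, $\Phi$ therefore preserves the size of each cell of their Venn diagram up to $O(n/k)$. No point lies in an odd number of the sets $\cI,\cI',\cI\triangle\cI'$, so
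\begin{equation}
|\Phi(\cI)\triangle\Phi(\cI')\triangle\Phi(\cI\triangle\cI')|\approx0.\label{eq:lin}
\end{equation}
Identify sets with vectors in $\F_2^n$, and apply the linearity test to each output coordinate. We obtain a linear map $\Psi$ with $\E|\Phi(\cI')\triangle\Psi(\cI')|\approx0$ for uniform $\cI'$. Averaging (\ref{eq:lin}) over $\cI'$ then gives $|\Phi(\cI)\triangle\Psi(\cI)|\approx0$ for every $\cI$. In particular, $|\Psi(\cI)|\approx|\cI|$.

Let $n_j$ be the weight of row $j$ of $\Psi$. If $\cI$ contains each point independently with probability $p$, taking means gives $\sum_j(1-(1-2p)^{n_j})/2\approx pn$. The case $p=1/2$ shows that $O(n/k)$ rows have weight zero. For $p=1/4$, a row of weight one contributes $1/4$ and a heavier row at least $3/8$. So the set $\mathcal J$ of rows of weight one has $|\mathcal J|\approx n$. Let $\sigma(j)$ be the coordinate read by row $j\in\mathcal J$. Since $\Psi(\sigma(\mathcal J))\supseteq\mathcal J$, we have $|\sigma(\mathcal J)|\approx n$. Thus $\sigma$ agrees with a permutation outside $O(n/k)$ points, and we let $\tau$ be the inverse of that permutation.
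\end{IEEEproof}

For a set $\cP$ of \emph{locations} $(c,i)$, let $\rho(\cP)=r(\sR_\cP)/k^2$. This function is monotone. By (P1)--(P3), it satisfies
\[
\rho(\cP\cup\cP')+\rho(\cP\cap\cP')\lesssim\rho(\cP)+\rho(\cP'),\qquad\rho(\cP)\lesssim|\cP|,
\]
and $\rho(\cP)\approx|\cP|$ for sets in data columns. Write $\cP\to\cP'$ if $\rho(\cP\cup\cP')\approx\rho(\cP)$, and $\cP\leftrightarrow\cP'$ if this holds in both directions. The relation $\to$ is transitive, is preserved by unions, and is unaffected by changing $O(n/k)$ locations. Also,
\begin{equation}
\cP\to\cP'\ \text{ and }\ \rho(\cP)\lesssim\rho(\cP')\quad\text{imply}\quad\cP\leftrightarrow\cP'.\label{eq:rev}
\end{equation}
Each conclusion below uses these rules a number of times that depends only on $\Pi$.

Let $\cK_g(\cI)$ and $\cH_g(\cI)$ be the locations in the keys and hints of lock $g$ at the times in $\cI$, according to the labels of the fixed outcome. Given $\Xi$, a key or hint carries the same information as the registers at its locations, and adjoining $\Xi$ changes $r$ by $O(n/k)$. Thus (\ref{eq:open}) says that $\cH_g(\cI)\to\cP$, where $\cP$ is the set of key locations of the boxes in $\cB(g,\cI)$.

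Say that a column $c$ with source $c_0$ is \emph{traced} by a permutation $\pi_c$ if $\{c\}\times\cI\leftrightarrow\{c_0\}\times\pi_c(\cI)$ for all $\cI$. The \emph{origin} of $(c,i)$ is then $o(c,i)=(c_0,\pi_c(i))$. Data columns are traced by the identity. For any set $\cP$ in traced columns we have $\cP\leftrightarrow o(\cP)$, and so
\begin{equation}
\rho(\cP)\approx|o(\cP)|.\label{eq:origin}
\end{equation}
Say that lock $g$ is \emph{aligned} if there is a permutation $\tau_g$ such that, for all $\cI$,
\[
|\cB(g,\cI)\,\triangle\,(\{g\}\times\tau_g(\cI))|\approx0
\quad\text{and}\quad\cH_g(\cI)\leftrightarrow\cK_g(\tau_g(\cI)).
\]

\begin{lem}\label{lem:align}
If the locks $1,\dots,g-1$ are aligned and all columns that can occur in the key of lock $g$ are traced, then lock $g$ is aligned.
\end{lem}

\begin{IEEEproof}
Take $\cI_1,\cI_2,\cI_3$ with union $\cI$. Let $b_h$ be the number of boxes of lock $h$ in $\bigcup_l\cB(g,\cI_l)$. Apply (\ref{eq:hall}) to the pairs $(g,\cI_l)$ together with the pairs $(h,[1,n])$, $h<g$. Since the earlier locks are aligned, we get
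\[
|\cI|\lesssim\sum_{h\ge g}b_h.
\]
The columns in a key have distinct sources, and no nonce column belongs to two locks. So the opened keys of lock $g$ and the opened nonces of the other locks have distinct origins. By (\ref{eq:open}) and (\ref{eq:origin}),
\[
z_gb_g+\sum_{h\ne g}4h\,b_h\lesssim\rho(\cH_g(\cI))\lesssim z_g|\cI|.
\]
As $4h\ge z_g+1$ for $h>g$, the two inequalities force $b_h\approx0$ for $h\ne g$, and $b_g\approx|\cI|$. Lemma~\ref{lem:stable}, applied to $\Phi(\cI)=\{i:(g,i)\in\cB(g,\cI)\}$, provides $\tau_g$ and the first property. Then (\ref{eq:open}) gives $\cH_g(\cI)\to\cK_g(\tau_g(\cI))$. Since $\rho(\cK_g(\tau_g(\cI)))\approx z_g|\cI|$, the second property follows from (\ref{eq:rev}).
\end{IEEEproof}

The keys of the copy locks use only data columns, so these locks are aligned by induction. Let $g$ and $g'$ be the two copy locks for the column $c=(w,\kappa)$. Put $\cP=\{c\}\times\cI$, $\cQ=\cK_g(\tau_g(\cI))$ and $\cQ'=\cK_{g'}(\tau_{g'}(\cI))$. Alignment gives $\cQ\to\cP$ and $\cQ'\to\cP$. It also gives $\rho(\cH_g(\cI))\approx(4g+1)|\cI|$, whence $\rho(\cP)\approx|\cI|$. By submodularity,
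\[
\rho(\cP\cup(\cQ\cap\cQ'))\lesssim|\cQ|+|\cQ'|-|\cQ\cup\cQ'|=|\cQ\cap\cQ'|,
\]
so $\cQ\cap\cQ'\to\cP$. The two locks have different nonces, so $\cQ\cap\cQ'\subseteq\{(e,\kappa)\}\times\tau_g(\cI)$. By (\ref{eq:rev}), the column $c$ is traced by $\pi_{w,\kappa}:=\tau_g$. All columns $(w,\kappa)$ are now traced, and Lemma~\ref{lem:align} shows that all locks are aligned.

\subsection*{Step 5: Reading off the assignment}

Let $g$ be a lock that is not a copy lock. Let $\cP_i$ be the set of origins of those hint locations at time $i$ that are listed in Table~\ref{tab:locks}, and let $\cQ_i=o(\cK_g(\{\tau_g(i)\}))$. The sets $\cQ_i$ are pairwise disjoint. By alignment and (\ref{eq:origin}), for every $\cI$,
\[
\Bigl|\bigcup_{i\in\cI}\cP_i\setminus\bigcup_{i\in\cI}\cQ_i\Bigr|\approx0.
\]
Choose $\cI$ uniformly at random. A location in some $\cP_i\setminus\cQ_i$ belongs to this difference with probability at least $1/4$. There are thus $O(n/k)$ such locations, and each lies in $O(1)$ of the sets $\cP_i$. Hence $\cP_i\subseteq\cQ_i$ for all but $O(n/k)$ times $i$.

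Put $\pi_w=\pi_{w,0}$, where each $\pi_{e,\kappa}$ is the identity. We compare origins column by column. Each of the following statements holds outside $O(n/k)$ times.
\begin{itemize}
\item The product lock for $(w,w',w'')$ gives $\tau_g(i)=\pi_w(i)$ and $\pi_{w'',\kappa}(i)=\pi_{w',\kappa}(\pi_w(i))$ for $\kappa=1,2$. The triples $(w,e,w)$ show that $\pi_{w,\kappa}(i)=\pi_w(i)$. Hence $\pi_{w''}(i)=\pi_{w'}(\pi_w(i))$ for all triples in $\mathcal T$.
\item If $w\in F_i$, the fixed-point lock for $w$ gives $\pi_w(i)=\tau_g(i)=i$.
\item The color lock for $w$ gives $\tau_g(i)=\pi_w(i)$ and $\chi'_i(w)=\chi_{\pi_w(i)}(w)$. If $w\notin F_i$, then $\chi'_i(w)\ne\chi_i(w)$, and so $\pi_w(i)\ne i$.
\end{itemize}
The last two items give $\{w:\pi_w(i)=i\}=F_i\in\mathcal F$. All but $O(n/k)$ points therefore satisfy (\ref{eq:sat}), and $\nu(\Pi)=O(1/k)$. \hfill$\blacksquare$

\section*{Appendix B: Proof of the Converse for Proposition \ref{prop:single}}

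Entropies are again in bits, and $\psi$ stands for $\psi(S^n)$. By Fano's inequality, $H(M,\psi|Y^n)\le n\delta$, where $\delta\to0$ as $\epsilon\to0$ and $n\to\infty$. We split the auxiliary variable of \cite[App.~A]{AS} into the message and the remainder $V_i=(\psi,A^n,Y^{i-1},S_{i+1}^n)$. Let $Q$ be uniform on $[1,n]$ and independent of all else. Set $U=M$, $V=(V_Q,Q)$, $\phi(V)=\psi_Q$ and $(A,S,X,Y)=(A_Q,S_Q,X_Q,Y_Q)$. Since $A$ is a function of $S$, the joint pmf has the required form. The cost is at most $\Gamma+\epsilon$, and the distortion is at most $D+\epsilon+\epsilon D_{max}$.

First,
\begin{align*}
nI_2&=\sum_{i=1}^n\bigl[I(M;Y_i|V_i)-I(M;S_i|V_i)\bigr]\\
&\overset{(a)}{=}I(M;Y^n|\psi,A^n)-I(M;S^n|\psi,A^n)
\ \overset{(b)}{=}\ H(M|A^n)-H(M|\psi,A^n,Y^n),
\end{align*}
where ($a$) is the Csisz\'ar-K\"orner identity \cite[Lemma~17.12]{CK}, and ($b$) uses the Markov chain $M-A^n-(S^n,\psi)$. This is the step that needs $\psi$ to depend on the states only. Since $H(M|A^n)\ge nR-nH(A)$, we obtain $I_2\ge0$ and $R\le H(A)+I_2+\delta$.

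Next, by the Csisz\'ar sum identity \cite{EGK},
\begin{align*}
\Upsilon&:=\sum_{i=1}^n\bigl[I(M,\psi,S_{i+1}^n;Y_i|A^n,Y^{i-1})-I(M,\psi,Y^{i-1};S_i|A^n,S_{i+1}^n)\bigr]\\
&\phantom{:}=I(M,\psi;Y^n|A^n)-I(M,\psi;S^n|A^n)\ \ge\ H(M|A^n)-n\delta.
\end{align*}
As the state channel is memoryless, the subtracted terms in $\Upsilon$ sum to $nI(U,V;S|A)$. The positive terms sum to at most $nI(U,V;Y|A)$, and also to at most $nI(A,U,V;Y)-I(A^n;Y^n)$. Hence $I_1\ge-\delta$, and
\[
n\bigl(I(A;Y)+I_1\bigr)\ge I(A^n;Y^n)+\Upsilon\ge H(A^n)+H(M|A^n)-2n\delta\ge n(R-2\delta).
\]

For the cardinalities, apply the support lemma \cite[App.~C]{EGK} to $V$. We preserve $p(s,x)$, the distortion, $I_2$ and $H(S|A,V)-H(Y|A,V)$, which together fix all terms in (\ref{eq:single}) and (\ref{eq:constr}). For each value $v$, apply it then to $U$, preserving $p(s,x|v)$ and $H(S|A,U,V=v)-H(Y|A,U,V=v)$. This gives the stated bounds. Letting $\epsilon\to0$ and $n\to\infty$ and using compactness concludes the proof. \hfill$\blacksquare$

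\end{document}
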